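# Graph Matching: The Indefinite Optimum Is Out of Reach of Perturbed Frank–Wolfe Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On correlated random graphs, the indefinite relaxation of graph matching has the true permutation as its unique optimum. In practice it is optimized by Frank–Wolfe steps, and we prove a lower bound for this approach. Consider Erdős–Rényi graphs of fixed density and any fixed correlation $\rho<1$, and let $c=(1-\rho^2)/14$. Suppose that gradients and objective values carry independent noise of relative size $n^{-c}$, and that each linear assignment problem is then solved exactly. With high probability, a Frank–Wolfe method started at the barycenter matches fewer than $\sqrt n$ vertices correctly during its first $n^c$ queries. For methods that take full steps from a permutation chosen independently of the graphs, order $\sqrt{n\log n}$ initially correct vertices are necessary as well as sufficient.

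## 1 Introduction

Graph matching asks for the vertex bijection that best aligns two graphs. Let $A'$ and $B$ be their $n\times n$ adjacency matrices, let $\varPi$ be the set of permutation matrices, and let $\mathcal D$ be its convex hull. The problem is to maximize $\langle A'P,PB\rangle$ over $P\in\varPi$. The *indefinite relaxation* maximizes the same function over $\mathcal D$.

Lyzinski, Fishkind, Fiori, Vogelstein, Priebe and Sapiro [1] proved that, for sufficiently correlated Bernoulli graphs, the true permutation $P^*$ is the unique solution of this relaxation. At edge density $1/2$ their theorem covers every fixed positive correlation. They search for the solution with FAQ [2], a Frank–Wolfe algorithm that repeatedly moves from $D$ toward the permutation maximizing $\langle A'DB,P\rangle$. Their simulations show a range of correlations in which $P^*$ is optimal but is not found. Can their theorem be strengthened to say that Frank–Wolfe steps reach $P^*$, at least at high correlation?

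The known guarantees assume a good start. Fang, Sussman and Lyzinski [3] showed that FAQ converges in two steps from a permutation with $n^{1/2+\epsilon}$ correct vertices, and noted that their theory does not imply failure below this level. Yu, Xu and Lin [4] showed that one assignment step suffices if the start is independent of the graphs and has order $\sqrt{n\log n}$ correct vertices. The Gaussian analogue is in [5].

The known negative results address other questions: the distance from $P^*$ to the convex optimum [1], [6], [7], the alignment of independent graphs [8], and conditional hardness for weakly correlated sparse graphs [9]. Lower bounds for local search on sparse graphs are proposed as a research direction in [10]. In our setting no general hardness result is possible, because other polynomial-time algorithms recover $P^*$ [11], [12].

We show that the answer is negative at every fixed correlation below one, once the steps carry a polynomially small random perturbation. To our knowledge, this is the first lower bound that follows such an iteration on correlated graphs for a growing number of steps.

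### 1.1 Perturbed Frank–Wolfe methods

Fix $p\in(0,1)$ and $\rho\in[0,1)$. Let $A,B$ be $\rho$-correlated Erdős–Rényi graphs: the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, with Bernoulli$(p)$ marginals and correlation $\rho$. Fix $P^*\in\varPi$ and let $A'=P^*AP^{*\top}$. Write $J=\mathbf 1\mathbf 1^\top/n$ for the barycenter of $\mathcal D$, and let
$$c=\frac{1-\rho^2}{14},\qquad T=n^c,\qquad \frac1T\le\eta\le\frac1{\log n},\qquad 1\le q\le T.$$

A *perturbed Frank–Wolfe method* keeps a list of permutation matrices. The initial list may be empty. It is independent of $(A,B)$, but may depend on $P^*$. In each of at most $T$ rounds, the method uses its earlier answers and its own randomness to choose
$$D=(1-w)J+wQ,\qquad w\in\{0\}\cup[1/T,1]. \tag{1}$$
Here $Q$ is a convex combination of at most $q$ listed matrices, and we put $Q=0$ if $w=0$. With $\nu=\eta\,p(1-p)\|D\|_F$, the method then makes one of two queries.

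* An *assignment query* appends to the list the maximizer of $\langle A'DB+\nu Z,P\rangle$ over $P\in\varPi$. The matrix $Z$ has fresh independent standard Gumbel entries.
* A *value query* returns $\langle (A'-p\mathbf 1\mathbf 1^\top)D,\,D(B-p\mathbf 1\mathbf 1^\top)\rangle+\nu\zeta$, where $\zeta$ is a fresh standard logistic variable.

Centering the adjacency matrices shifts the objective by a constant on $\mathcal D$ and does not affect the assignments. For fixed $D$, a typical entry of the centered version of $A'DB$ has standard deviation about $p(1-p)\|D\|_F$. Thus $\eta$ is a relative noise level. Confining iterates to the convex hull of earlier answers is the usual model for Frank–Wolfe lower bounds [13].

### 1.2 The main result

Call a vertex *hit* if some listed permutation agrees with $P^*$ at that vertex. Let $N_0$ bound the number of vertices hit by the initial list.

**Theorem 1.** *There are constants $\delta,C_0>0$, depending only on $p$ and $\rho$, such that the following hold for large $n$.*

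*a) Suppose $N_0\le\delta\sqrt{(n\log n)/q}$. For every perturbed Frank–Wolfe method, with probability at least $1-n^{-c/4}$, at most $N_0+\sqrt{n/T}$ vertices are ever hit.*

*b) Suppose $\rho>0$, and an initial permutation $P_0$ agrees with $P^*$ on at least $C_0\sqrt{n\log n}$ vertices. With probability at least $1-n^{-2}$, the assignment query at $P_0$ returns $P^*$.*

Part *a* is the new result. With an empty initial list, it says that no iterate gets even $\sqrt n$ vertices right, however close the fixed correlation is to one. Part *b* is essentially the guarantee of [4]. We include it to show that this guarantee survives the noise, and that part *a* is sharp up to a constant when $q$ is bounded.

### 1.3 Exact versus perturbed steps

The theorem has two limits. It does not cover $\eta=0$, because the proof uses the noise to control how the iterates depend on the graphs. It also does not cover initialization at the convex optimum, which depends on the graphs. Both cases remain open. The theorem does rule out any guarantee for FAQ from the barycenter, within $n^c$ queries, that is stable under these vanishing perturbations. We have not optimized $c$.

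Using noise to control adaptivity is an idea from differential privacy [14]. Here it is not enough that each edge has little influence on the answers, since a gradient entry is a sum of many products of two edges. We bound the joint influence of pairs of edges, and turn that bound into an approximate Gaussian integration by parts in the manner of Stein [15].

## 2 Proof of Theorem 1, part a

By relabeling we may take $P^*=I$. The plan is as follows. An assignment fixes vertex $i$ only if the $(i,i)$ entry of the cost matrix reaches a dual price $u_i+v_i$. Given the earlier answers, the entries satisfy a Gaussian integration by parts formula with explicit corrections (Lemma 5). Off the diagonal, this formula shows that few vertices have a low price (Lemma 6). On the diagonal, it shows that a vertex not yet hit rarely reaches a high price (Lemma 7). Hence each round hits few new vertices (Lemma 8).

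Throughout, $C$ denotes constants depending only on $p$ and $\rho$, and $n$ is large. All error terms are uniform over methods and their histories. Put $\lambda=1/\eta\in[\log n,T]$ and
$$a=\frac{A-p\mathbf 1\mathbf 1^\top}{\sqrt{p(1-p)}},\qquad b=\frac{B-p\mathbf 1\mathbf 1^\top}{\sqrt{p(1-p)}},\qquad \hat D=\frac D{\|D\|_F},\qquad W=a\hat Db.$$
An assignment query maximizes $\langle W+\eta Z,P\rangle$. A value query is equivalent to observing $\langle D,W\rangle+\eta\zeta$.

For $w>0$ we have $\|D\|_F^2=1-w^2+w^2\|Q\|_F^2$ and $\|Q\|_F^2\ge n/q$. So every $D$ in (1) satisfies
$$\|D\|_F\ge\max\{1,w\sqrt{n/q}\},\qquad \hat D_{kl}\le\frac1n+\sqrt{\frac qn}\,Q_{kl},\qquad |W_{kl}|\le Cn. \tag{2}$$
We also record that
$$\mathbb P(|\eta Z_{kl}|>20)\le2n^{-20}. \tag{3}$$

We begin with three lemmas about assignment problems. A *line* is a row or a column. A *line matrix* is supported on one line and has entries in $[-1,1]$. A nonempty family of 0/1 matrices is *balanced* if all its members have the same line sums, each at most 2. Its *value* at $Y$ is the maximum of $\langle Y,\sigma\rangle$ over its members $\sigma$.

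The first lemma is a form of the classical description of dual prices by marginal values [16].

**Lemma 2.** *For $Y\in\mathbb R^{n\times n}$, let $-u_i$ be the largest weight of a perfect matching in $Y$ with row $i$ and column 1 deleted. Let $v_j=\max_i(Y_{ij}-u_i)$. Then $Y_{ij}\le u_i+v_j$, with equality on every optimal assignment. Each $-u_i$ and each $v_j$ is the value of a balanced family, and $u_i+v_i$ is nondecreasing in $Y_{ii}$.*

**Proof of Lemma 2:** The family for $v_j$ consists of the 0/1 matrices with row sums $\mathbf 1$ and column sums $\mathbf 1+e_j-e_1$. Also, $u_i$ does not depend on row $i$. So only the equality needs proof.

Let an optimal $P$ use $(i,j)$, and let $\sigma$ attain $v_j$. The matrix $\sigma+P-e_ie_j^\top+e_ie_1^\top$ has nonnegative integer entries and all line sums equal to 2. By König's theorem it is a sum of two permutation matrices, one of which uses $(i,1)$. Removing that entry gives
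$$v_j+\langle Y,P\rangle-Y_{ij}\le\langle Y,P\rangle-u_i.\qquad\blacksquare$$

The next lemma is a weighted version of the isolation argument of [17]. Below, $X$ is deterministic and $Y=X+Z$, so maximizers are almost surely unique.

**Lemma 3.** *Fix a balanced family and a bounded function $G\ge0$. Suppose that raising by $h\ge0$ an entry of $Y$ used by the maximizer multiplies $G(Y)$ by at least $e^{-Ch}$. For a line matrix $V$ and $\epsilon>0$, let $\mathcal N$ be the event that the maximizers at $Y$ and $Y+\epsilon V$ differ. Then*
$$\mathbb E[G(Y)1_{\mathcal N}]\le C\epsilon\,\mathbb EG(Y).$$

**Proof of Lemma 3:** For an entry $e$, let $\theta_e$ be the threshold above which $Y_e$ is used by the maximizer. It depends only on the other entries. On $\mathcal N$, the two maximizers differ within the line of $V$. Their line sums agree, so some $e$ in that line is used by the first and not by the second. This forces $0\le Y_e-\theta_e\le4\epsilon$.

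Condition on the entries other than $e$, and let $\phi(z)$ be $G$ times the density of $Y_e$ at $z$. The Gumbel density has logarithmic derivative at least $-1$. Hence $\phi(z+h)\ge e^{-Ch}\phi(z)$ for $z>\theta_e$, and integrating over $h$ gives $\phi(z)\le C\int_{\theta_e}^\infty\phi$. Therefore
$$\mathbb E\big[G\,1\{0\le Y_e-\theta_e\le4\epsilon\}\big]\le C\epsilon\,\mathbb E\big[G\,1\{e\text{ is used}\}\big].$$
Now sum over the line, in which at most two entries are used. $\blacksquare$

Call a smooth positive function $F$ on $\mathbb R^{n\times n}$ *$K$-regular* if, at every point and for all line matrices $U,V$,
$$|\partial_U\log F|\le K,\qquad|\partial_U\partial_V\log F|\le K^2.$$
Then $\nabla\log F$ has $\ell_1$ norm at most $K$ on each line. Regularity constants add under products, and $F(\lambda\,\cdot)$ is $\lambda K$-regular.

**Lemma 4.** *The following functions of $X$ are $C$-regular.*

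*(i) The probability $F_P(X)$ that a given $P\in\varPi$ is the optimal assignment for $X+Z$.*

*(ii) The function $\mathbb E\,g(O_1,\dots,O_4)$, where the $O_m$ are values of balanced families at $X+Z$, the function $g:\mathbb R^4\to(0,1]$ is smooth, and the first and second partial derivatives of $\log g$ are bounded by 2.*

The first-derivative bound in (i) is the privacy property of Gumbel matching proved in [18]. We need the second derivative as well.

**Proof of Lemma 4:** Both functions have the form $F(X)=\mathbb EG(X+Z)$ with $G$ bounded. They are positive, and they are smooth because all derivatives of the Gumbel density are integrable. In both cases $G$ satisfies the hypothesis of Lemma 3. We first write $\partial_UF=\mathbb E[Gs_U]$ with $|s_U|\le C$.

For (i), suppose $U$ lies in row $k$; columns are symmetric. Let $P$ use $(k,l_0)$, and let $M_l$ be the optimal weight in $Y$ with row $k$ and column $l$ deleted. Given the noise outside row $k$, the Gumbel-max formula says that row $k$ receives column $l$ with probability $\gamma_l\propto\exp(X_{kl}+M_l)$. Once $l$ is chosen, the rest of the assignment does not depend on row $k$. So we may take $s_U=U_{kl_0}-\sum_l\gamma_lU_{kl}$.

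For (ii), take $s_U=\sum_m(\partial_m\log g)\langle U,\sigma_m\rangle$, where $\sigma_m$ attains $O_m$.

Now replace $X$ by $X+\epsilon V$, with $\epsilon\le1$, keeping $Z$ fixed. If no maximizer changes, then $Gs_U$ changes by at most $C\epsilon G(Y)$. Otherwise it changes by at most $C(G(Y)+G(Y+\epsilon V))$. Applying Lemma 3 at $X$ with $V$, and at $X+\epsilon V$ with $-V$, gives
$$|\partial_UF(X+\epsilon V)-\partial_UF(X)|\le C\epsilon\big(F(X)+F(X+\epsilon V)\big).$$
Thus $|\partial_UF|\le CF$ and $|\partial_U\partial_VF|\le CF$, which proves the lemma. $\blacksquare$

We return to the graphs. Condition on the method's own randomness and its initial list. Fix a round $t$, and let $\omega$ be the history of earlier answers. It determines the queries $D_1,\dots,D_t$. Define $Q_r,\hat D_r,W_r$ accordingly, and drop the subscript when $r=t$. Write $\mathbb P_\omega,\mathbb E_\omega$ for probability and expectation given $\omega$.

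Given the graphs, the likelihood of $\omega$ is
$$L=\prod_{r<t}F_r(W_r),$$
and each $F_r$ is $C\lambda$-regular. For an assignment query this is Lemma 4(i). For a value query it holds because the logistic log-density has bounded first and second derivatives, and $|\langle D_r,U\rangle|\le1$ for line matrices $U$. Put $\Xi_r=\nabla\log F_r(W_r)$.

Let $\mathcal B$ be the event that some coordinate of $a\mathbf 1$ or $b\mathbf 1$ exceeds $\sqrt n\log n$ in absolute value. Call $\omega$ *typical* if $\mathbb P_\omega(\mathcal B)\le n^{-20}$. By the inequalities of Hoeffding and Markov, $\omega$ is typical with probability at least $1-n^{-10}$.

**Assumption 1:** *The history $\omega$ is typical, and round $t$ is an assignment query with $w\ge1/T$.*

Under this assumption (2) gives $\|D\|_F\ge\sqrt n\,T^{-3/2}$. Set
$$\alpha_r=\langle\hat D,\hat D_r\rangle\in[0,1],\qquad \beta_r=\rho^2\langle\hat D,\hat D_r^\top\rangle\in[0,\rho^2],$$
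and note that $\alpha_t=1$.

**Lemma 5.** *Under Assumption 1, let $G=G(W)$ be $C\lambda$-regular with values in $(0,1]$, and put $\Xi_t=\nabla\log G$. For all $i,j$,*
$$\mathbb E_\omega[GW_{ij}]=\sum_{r\le t}\mathbb E_\omega\Big[G\big(\alpha_r\Xi_r(i,j)+\beta_r\Xi_r(j,i)\big)\Big]+\mathrm{err}_{ij},$$
*where*
$$|\mathrm{err}_{ij}|\le\Big(1+C\,1_{\{i=j\}}\operatorname{tr}\hat D+CT^2\sum_{r\le t}\big(Q_r(i,j)+Q_r(j,i)\big)\Big)\mathbb E_\omega G+n^{-10}.$$

**Proof of Lemma 5:** Expand $W_{ij}=\sum_{k,l}\hat D_{kl}a_{ik}b_{jl}$, and put $\Psi=LG$ and $\theta=\sqrt{T/n}\,\log n$. Call $(k,l)$ *ordinary* if $k\ne i$, $l\ne j$, and the vertex pairs $e=\{i,k\}$ and $f=\{j,l\}$ are distinct.

Fix an ordinary $(k,l)$, and fix the graphs outside $e$ and $f$. Let a superscript $0$ mean that $a_e,b_e,a_f,b_f$ are set to zero. Write $E_e=e_ie_k^\top+e_ke_i^\top$, and define $E_f$ likewise.

Suppose first that all coordinates of $a^0\mathbf 1$ and $b^0\mathbf 1$ are at most $2\sqrt n\log n$ in absolute value. By (1) and (2), the entries of $\hat D_r$, $a^0\hat D_r$ and $\hat D_rb^0$ are then $O(\theta)$. So $\Delta_r=W_r-W_r^0$ is $O(\theta)$ times a sum of boundedly many line matrices. There are at most $T$ factors in $\Psi$, each $CT$-regular, and $T^2\theta=o(1)$. Taylor's formula gives
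$$\Psi=\Psi^0\Big(1+\sum_{r\le t}\langle\Xi_r^0,\Delta_r\rangle+O(T^4\theta^2)\Big).$$

Multiply by $a_eb_f$ and average over the independent pairs $(a_e,b_e)$ and $(a_f,b_f)$ under their unconditioned law. Any term of the expansion that involves at most one pair contributes zero. The part of $\Delta_r$ that involves both is
$$a_eb_f\,E_e\hat D_rE_f+a_fb_e\,E_f\hat D_rE_e.$$
Hence the average is $\Psi^0\big(\sum_r\langle\Xi_r^0,X_r\rangle+O(T^4\theta^2)\big)$, where
$$X_r=E_e\hat D_rE_f+\rho^2E_f\hat D_rE_e.$$
By regularity, removing the superscripts costs another $O(T^4\theta^2)\Psi$.

If the bound on $a^0\mathbf 1$ and $b^0\mathbf 1$ fails, then $\mathcal B$ occurs. In that case we use only that $a_eb_fG$ and $G\sum_r\langle\Xi_r,X_r\rangle$ are bounded. Averaging over the remaining vertex pairs and dividing by $\mathbb EL$, we obtain
$$\mathbb E_\omega[Ga_eb_f]=\sum_r\mathbb E_\omega[G\langle\Xi_r,X_r\rangle]+O(T^4\theta^2)\,\mathbb E_\omega G+O(n^{-20}). \tag{4}$$

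We now sum (4) with weights $\hat D_{kl}$. The total weight is at most $\sqrt n\,T^{3/2}$, and
$$\sqrt n\,T^{3/2}\cdot T^4\theta^2=T^{13/2}n^{-1/2}\log^2n=o(1).$$
For the main term,
$$\langle\Xi_r,E_e\hat D_rE_f\rangle=\hat D_r(k,l)\,\Xi_r(i,j)+\hat D_r(i,j)\,\Xi_r(k,l)+\hat D_r(k,j)\,\Xi_r(i,l)+\hat D_r(i,l)\,\Xi_r(k,j).$$
The right side is $O(T\theta)$ for every $(k,l)$. The pairs that are not ordinary have total weight at most $3/\|D\|_F+1_{\{i=j\}}\operatorname{tr}\hat D$. We may include them on both sides, at a cost of $C\,\mathbb E_\omega G$ times that weight.

Summed over all $(k,l)$, the first term gives $\alpha_r\Xi_r(i,j)$. The second gives $\hat D_r(i,j)\langle\hat D,\Xi_r\rangle$. By (2) and the line bound on $\Xi_r$, its absolute value is at most
$$\Big(\frac1n+\sqrt{\frac Tn}\,Q_r(i,j)\Big)\cdot CnT\sqrt{\frac Tn}=o(1/T)+CT^2Q_r(i,j).$$
The third and fourth each give at most $CT/\|D\|_F=o(1/T)$ in absolute value, since $D$ is doubly stochastic and the entries of $\hat D_r$ are at most 1. The other summand of $X_r$ is treated in the same way, with $\hat D_r$ and $\Xi_r$ transposed. Summing over $r$ completes the proof. $\blacksquare$

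Let $u,v$ be the prices of Lemma 2 for $Y=W+\eta Z$, where $Z$ is the noise of round $t$. With $\chi(z)=1/(1+e^z)$, define
$$\psi_i^x=\chi\big(\lambda(u_i+v_i-x)\big),\qquad h_y(z)=\chi\big(\lambda(y-z)\big).$$
These are smoothed indicators of $u_i+v_i\le x$ and of $z\ge y$. We will use
$$h_y(z)\le n^{-20}\ \text{ if }z\le y-20,\qquad \int_y^\infty h_s(z)\,ds=\frac1\lambda\log\big(1+e^{\lambda(z-y)}\big)\ge(z-y)_+. \tag{5}$$

If many vertices had a low price, dual feasibility would force many off-diagonal entries of $W$ to be small. The next lemma shows that this is incompatible with Lemma 5.

**Lemma 6.** *Under Assumption 1, for $0\le x\le2\sqrt{\log n}$,*
$$\mu:=\mathbb E_\omega\sum_i\psi_i^x\le n^{o(1)}\,T^3e^{x^2/2}.$$

**Proof of Lemma 6:** We may assume $\mu\ge1$. Write $\psi_i=\psi_i^x$. For $i\ne j$ put
$$\Gamma_{ij}(W)=\mathbb E_Z\big[\psi_i\psi_j\,\chi(\lambda(v_j-v_i))\big],$$
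which is $C\lambda$-regular by Lemmas 2 and 4(ii). Define
$$H_0=\sum_{i\ne j}\mathbb E_\omega\Gamma_{ij},\qquad H(y)=\sum_{i\ne j}\mathbb E_\omega[\Gamma_{ij}h_y(W_{ij})],\qquad R(y)=H(y)+\int_y^\infty H.$$
Since $\chi(z)+\chi(-z)=1$, Jensen's inequality gives $2H_0\ge\mu^2-\mu$.

First we bound $R(x+80)$. If $W_{ij}>x+60$, the inequality $Y_{ij}\le u_i+v_j$ forces one of $-\eta Z_{ij}$, $u_i+v_i-x$ and $v_j-v_i$ to exceed 20. In that case $\Gamma_{ij}\le3n^{-20}$, by (3). If $W_{ij}\le x+60$, we use (5). Together with (2), these give $R(x+80)\le1$.

Next apply Lemma 5 with $G=\Gamma_{ij}h_y(W_{ij})$ and sum over $i\ne j$. The derivative of $h_y$ contributes exactly $-H'(y)$. The term 1 in the error bound contributes at most $H(y)$. We claim that everything else totals at most $\mathcal E:=CT^3\mu$ in absolute value.

* For the terms $\Xi_r$ with $r<t$, use $G\le\mathbb E_Z\psi_i$ and sum over $j$ with the line bound. The total is at most $CT^2\mu$.
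* For the terms containing $Q_r$, the same argument gives $CT^3\mu$. The terms $n^{-10}$ add less than 1.
* For the derivatives of $\Gamma_{ij}$, let $\sigma_i$ be the sum of the maximizers defining $u_i$ and $v_i$. Its line sums are at most 3, and
$$|\partial_{kl}\Gamma_{ij}|\le2\lambda\,\mathbb E_Z[\psi_i\sigma_i(k,l)+\psi_j\sigma_j(k,l)].$$
Take $(k,l)=(i,j)$ or $(j,i)$. Sum the first term over $j$ first, and the second over $i$ first. The total is at most $C\lambda\mu$.

This proves the claim. The same reasoning applies to $G=\Gamma_{ij}$, and so
$$\sum_{i\ne j}\mathbb E_\omega[\Gamma_{ij}h_y(W_{ij})W_{ij}]\ge-H'(y)-H(y)-\mathcal E,\qquad\sum_{i\ne j}\mathbb E_\omega[\Gamma_{ij}W_{ij}]\ge-H_0-\mathcal E. \tag{6}$$

By (5), the left side of the first inequality is at most $yH(y)+\int_y^\infty H$. Since $-R'=-H'+H$, it follows that
$$-R'(y)\le(y+5)R(y)+\mathcal E\qquad\text{for }y\ge-3.$$
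Multiplying by $e^{(y+5)^2/2}$ and integrating from $-3$ to $x+80$ gives
$$R(-3)\le e^{(x+85)^2/2}\big(1+(x+83)\mathcal E\big)\le n^{o(1)}T^3e^{x^2/2}\mu.$$
On the other hand, (5) and the second inequality in (6) give
$$R(-3)\ge\sum_{i\ne j}\mathbb E_\omega[\Gamma_{ij}(W_{ij}+3)]\ge2H_0-\mathcal E\ge\mu^2-\mu-\mathcal E.$$
Compare the two bounds and divide by $\mu$. $\blacksquare$

On the diagonal, the corrections from earlier assignment queries have a favorable sign. Put $\tau=1+\rho^2<2$.

**Lemma 7.** *Under Assumption 1, suppose $i$ is not hit before round $t$. Let $\psi$ be either $\psi_i^x$ or the constant 1, and let $m=22+C\operatorname{tr}\hat D$. For $y\le2\sqrt{\log n}$,*
$$\mathbb E_\omega[\psi\,h_y(W_{ii})]\le e^{-(y-m)_+^2/(2\tau)}\,\mathbb E_\omega\psi+n^{-9}.$$

**Proof of Lemma 7:** Denote the left side by $H(y)$. The claim is trivial for $y\le m$, so let $y\ge m$. Apply Lemma 5 with $j=i$ and $G=\Gamma h_y(W_{ii})$, where $\Gamma=\mathbb E_Z\psi$.

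Since $i$ is not hit, $Q_r(i,i)=0$ for every $r\le t$. If round $r<t$ was an assignment query, its answer avoided $(i,i)$. Raising that entry makes the answer less likely, so $\Xi_r(i,i)\le0$. If it was a value query, then $|\Xi_r(i,i)|\le\lambda D_r(i,i)\le\lambda/n$. Finally, $\partial_{ii}\Gamma\le0$ by Lemma 2. As $\alpha_r,\beta_r\ge0$ and $H'\le0$, we get
$$\mathbb E_\omega[GW_{ii}]\le-\tau H'(y)+(2+C\operatorname{tr}\hat D)H(y)+n^{-10}.$$
By (2) and (5), the left side is at least $(y-20)H(y)-n^{-10}$. Hence
$$\tau H'(y)\le-(y-m)H(y)+2n^{-10}.$$
Integrate this from $m$, using $H(m)\le\mathbb E_\omega\psi$. $\blacksquare$

**Lemma 8.** *Suppose $\omega$ is typical and at most $N_0+\sqrt{n/T}$ vertices are hit before round $t$, where $N_0\le\delta\sqrt{(n\log n)/q}$. Given $\omega$, the expected number of vertices newly hit in round $t$ is at most $n^{1/2-2c+C\delta+o(1)}$.*

**Proof of Lemma 8:** Value queries hit nothing, so consider an assignment query.

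*Case $w\ge1/T$.* By (2), $\operatorname{tr}\hat D\le2+\delta\sqrt{\log n}$. Define $\ell>0$ by $T^3e^{\ell^2/2}=n$. If the answer fixes $i$, then $W_{ii}+\eta Z_{ii}=u_i+v_i$. Splitting according to this common value gives
$$1\{i\text{ is fixed}\}\le1\{|\eta Z_{ii}|>20\}+2\psi_i^0+4\sum_{x=1}^{\lceil\ell\rceil}\psi_i^x\,h_{x-21}(W_{ii})+2h_{\ell-21}(W_{ii}).$$
Sum over the vertices not yet hit and take expectations. The first term is negligible by (3). By Lemmas 6 and 7, each of the other $O(\sqrt{\log n})$ terms contributes at most
$$n^{o(1)}T^3\exp\Big\{\frac{x^2}2-\frac{(x-21-m)_+^2}{2\tau}\Big\}+Cn^{-8}$$
for some $x\in[0,\ell+1]$. For the last term, the definition of $\ell$ takes the place of Lemma 6.

Since $(x-21-m)_+^2\ge x^2-2x(21+m)$, the total is at most
$$n^{C\delta+o(1)}\,T^3(n/T^3)^{1-1/\tau}=n^{(\rho^2+3c)/\tau+C\delta+o(1)}.$$
As $1-\rho^2=14c$, we have $(\rho^2+3c)/\tau=1/2-4c/\tau\le1/2-2c$.

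*Case $w=0$.* Here $W=(a\mathbf 1)(b\mathbf 1)^\top/n$. The event $\mathcal B$ contributes at most $n^{-19}$, so fix graphs outside $\mathcal B$. Group the vertices by the value of $(a\mathbf 1)_i$, in intervals of length $\eta\sqrt n/\log n$. There are $O(T\log^2n)$ groups.

Let $\pi_{kl}$ be the probability that the answer uses $(k,l)$. If $i$ and $i'$ are in one group, exchanging their rows changes $\lambda W$ by a sum of two line matrices. Lemma 4(i) therefore gives $\pi_{ii}\le C\pi_{i'i}$. Summing over $i,i'$ in a group $S$ yields $|S|\sum_{i\in S}\pi_{ii}\le C|S|$. So the expected number of fixed vertices is $O(T\log^2n)$, which is less than $n^{1/2-2c}$. $\blacksquare$

**Proof of Theorem 1, part a:** Count the vertices newly hit in those rounds that begin with at most $N_0+\sqrt{n/T}$ vertices hit. If the conclusion fails, this count exceeds $\sqrt{n/T}=n^{1/2-c/2}$. By Lemma 8 and the bound on atypical histories, its expectation is at most
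$$T\big(n^{1/2-2c+C\delta+o(1)}+n^{-9}\big).$$
By Markov's inequality, the failure probability is at most $n^{-c/2+C\delta+o(1)}$. Choose $\delta$ so that $C\delta\le c/8$. $\blacksquare$

## 3 Proof of Theorem 1, part b

Again take $P^*=I$, and condition on $P_0$. We show that each diagonal entry of $aP_0b+\eta\sqrt n\,Z$ is the largest in its row, which forces the answer to be $I$.

The entry $(aP_0b)_{ij}$ has mean $\rho\,1_{\{i=j\}}\operatorname{tr}P_0+O(1)$. It depends on at most $2n$ independent pairs $(a_e,b_e)$, each of which can change it by $O(1)$. By the bounded differences inequality, with probability at least $1-n^{-3}$ every entry is within $C\sqrt{n\log n}$ of its mean. By (3), with probability at least $1-2n^{-18}$ every noise entry is at most $20\sqrt n$ in absolute value. Taking $C_0$ large completes the proof. $\blacksquare$

## 4 Consequences for matching algorithms

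### 4.1 On FAQ from the barycenter

One FAQ iteration uses one assignment query and three value queries, because the objective is quadratic on the search segment. If the first step size is restricted to $[1/T,1]$, all iterates have the form (1). Theorem 1 then applies with $N_0=0$. It also allows restarts and any other step-size rule that respects (1).

The simulations of [1] draw the edge probabilities independently and uniformly from $[\alpha,1-\alpha]$. Averaged over this draw, their graphs follow our model with $p=1/2$ and correlation $\rho+(1-\rho)(1-2\alpha)^2/3$. So on those instances, for every fixed $\rho<1$, the probability that perturbed FAQ from the barycenter finds $P^*$ within $T$ queries tends to zero.

### 4.2 On the projection step

FAQ ends by projecting its last iterate $D$ onto $\varPi$. If ties are broken uniformly at random, this adds at most one correct vertex in expectation to those already hit.

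Indeed, the projection $P$ maximizes $\langle Q,P\rangle$. Let $S$ be the set of rows in which $P$ uses a zero entry of $Q$. Every correct vertex that was not hit lies in $S$. By optimality, $Q$ vanishes on the whole block formed by these rows and their assigned columns. Given $S$ and the other rows of $P$, the assignment on this block is therefore uniform, and has at most one correct vertex in expectation.

### 4.3 Partially correct starts

The projected power method always takes a full step, so it has $q=1$. FAQ with a bounded number of iterations has bounded $q$. For the perturbed versions of both, and for $0<\rho<1$, Theorem 1 shows that a starting permutation independent of the graphs needs order $\sqrt{n\log n}$ correct vertices. In particular, $n^c$ power iterations improve on the one-step guarantee of [4] by at most a constant factor.

## 5 Conclusions

The indefinite relaxation has the correct optimum, but perturbed Frank–Wolfe steps from an uninformed start do not approach it in $n^c$ queries. This holds at every fixed correlation below one, although other polynomial-time algorithms succeed on the same graphs. The natural next steps are to remove the perturbation and to decide whether the convex warm start of [1] escapes the lower bound.
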